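# A Short Proof of the Monte Carlo Guarantee for Kemeny's Constant of a Finite Ergodic Markov Chain

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kemeny's constant of a Markov chain can be estimated by counting how often random walks of a fixed length $l$ return to their starting nodes. Li, Huang and Lee proved an $(\epsilon,\delta)$-guarantee for this estimator on finite ergodic reversible chains, under explicit lower bounds on the length and the number of the walks. We give a short proof of their theorem, starting from the definition of hitting times. The mean error of one walk is computed exactly from a zero trace and a finite geometric sum, and one Taylor expansion then gives the guarantee. The proof uses no infinite series, no fundamental matrix, no union bound over time steps and no quoted concentration inequality. It holds for every finite ergodic chain, and it replaces the factor $\log(2l/\delta)$ in the number of walks by $\log(2/\delta)$.

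**KEYWORDS:** Kemeny's constant; random walk; Monte Carlo estimation; eigentime identity

## 1 INTRODUCTION

Kemeny's constant is the expected time for a Markov chain to reach a target drawn from its stationary distribution. It goes back to Kemeny and Snell [6]. It measures how easily a network is traversed, and it has been used in web navigation [7] and robotic surveillance [12].

Exact evaluation is costly on large graphs, so several sampling methods have been developed. Li, Huang and Lee [9] count the returns of $r$ independent walks of length $l$. Their main theorem [9, Theorem 2] specifies values of $l$ and $r$ for which the error is at most $\epsilon$ with probability at least $1-\delta$. Xia and Zhang refine the method [13] and extend it to directed graphs [14]. Other estimators use loop-erased walks [10] or spanning forests [8]. Sampled returns had earlier been used by Lyons and Oveis Gharan [11] to count spanning trees, and by Cohen-Steiner *et al.* [3] to estimate spectral moments.

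The existing arguments, however, do more than the theorem requires. The proof in [9] truncates an infinite series and shows that each of the $l$ retained terms is estimated accurately, although only their sum matters. The analysis in [14] works with the sum, but reaches it through the fundamental matrix and a matrix series.

In this paper, we work directly with the error of a single walk. Our contributions are the following.

- First, we prove the theorem of [9] from two facts about this error, namely its mean and the length of its range. We also include short proofs of what is needed from the two results that [9] quotes, the eigentime identity and Hoeffding's inequality.
- Second, we obtain a slightly stronger statement. For any finite ergodic chain, reversible or not, and with the walk length of [9], the factor $\log(2l/\delta)$ can be replaced by $\log(2/\delta)$.
- Finally, we show that the same proof covers the fixed-length algorithm implemented in [9], whose starting nodes are deterministic.

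The ingredients are classical, and our contribution is the shorter route through them. Treating the returns of a walk as one random variable and dispensing with reversibility both appear in [14], which is the closest earlier work.

## 2 PRELIMINARIES

In this section, we fix the notation and recall the estimator.

Let $\mathbf P$ be the transition matrix of an ergodic (irreducible and aperiodic) Markov chain $\{X_t\}$ on $V=\{1,\dots,n\}$, with $n\ge2$. We write its stationary distribution as a row vector $\boldsymbol\pi$, and the all-ones column vector as $\mathbf 1$. Every $\pi_i$ is positive. The eigenvalues of $\mathbf P$, listed with algebraic multiplicity, are $\lambda_1=1,\lambda_2,\dots,\lambda_n$, and

$$\lambda_*:=\max_{i\ge2}|\lambda_i|<1 .$$

The hitting time $T_j:=\min\{t\ge0:X_t=j\}$ has a finite mean $\mathbb E_i[T_j]$ from every initial node $i$. These standard facts, which underlie the statement of the theorem, are all the Markov chain theory we assume.

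Kemeny's constant is

$$\mathcal K:=\sum_{i,j\in V}\pi_i\pi_j\,\mathbb E_i[T_j]. \tag{1}$$

For $j=1,\dots,r$, let $X_0^j,\dots,X_l^j$ be independent walks that move according to $\mathbf P$, each from a uniformly random node. The estimator of [9] is

$$\hat{\mathcal K}_l(r):=\frac1r\sum_{j=1}^r\sum_{k=0}^l\Big(n\,\mathbb 1\{X_k^j=X_0^j\}-1\Big). \tag{2}$$

This is equation (19) of [9], with its additive constant $n-1$ written as the term $k=0$.

## 3 THE STATE-OF-THE-ART ANALYSIS

In this section, we outline the earlier arguments for comparison. Our proofs do not depend on them.

Both arguments use Hoeffding's inequality [5]: if $\bar Y$ is the average of $r$ independent variables, each confined to an interval of length $b$, then for $t>0$,

$$\mathbb P\{|\bar Y-\mathbb E[\bar Y]|>t\}\le 2e^{-2rt^2/b^2}. \tag{3}$$

Li, Huang and Lee [9] quote the spectral formula for $\mathcal K$ and expand it as $n-1+\sum_{k\ge1}[\mathrm{tr}(\mathbf P^k)-1]$. They introduce the partial sum up to $k=l$ and bound the remaining tail. They then allot an error of $\epsilon/(2l)$ to each retained trace and apply (3) to each, as is done for a single trace in [3, Lemma 4]. A union bound over the $l$ traces gives the result.

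Xia and Zhang [14] start from the fundamental matrix $\mathbf F=(\mathbf I-\mathbf P+\mathbf 1\boldsymbol\pi)^{-1}-\mathbf 1\boldsymbol\pi$. They quote the formula $\pi_j\mathbb E_i[T_j]=F_{jj}-F_{ij}$ and deduce that $\mathcal K=\mathrm{tr}(\mathbf F)$. They then prove the expansion $\mathbf F=\sum_{k\ge0}(\mathbf P^k-\mathbf 1\boldsymbol\pi)$ and bound the trace of its tail [14, Lemmas 3.1 and 3.2].

The final guarantee in [14] concerns a different algorithm, with adaptive stopping and node subsampling. Still, combining those two lemmas with (3), applied to return counts, proves the theorem of [9]. This is the shortest proof that we know how to assemble from earlier work, and we use it as a second point of comparison.

## 4 A SHORT PROOF

In this section, we first prove the guarantee for the estimator (2) and then carry it over to the implemented algorithm.

### 4.1 Mathematical Framework

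We begin with a classical identity [1, 4, 7]. It is usually derived from the fundamental matrix. Here we read it off the first-step equations [6, Section 4.4], using the fact that the matrix of hitting times has zero diagonal.

**Theorem 1 (Eigentime identity).** *For a finite ergodic chain, $\mathcal K=\sum_{i=2}^n 1/(1-\lambda_i)$.*

*Proof.* Let $M_{ij}:=\pi_j\mathbb E_i[T_j]$. For $i\ne j$, conditioning on the first step gives $M_{ij}=\pi_j+(\mathbf{PM})_{ij}$. Hence $\mathbf D:=\mathbf 1\boldsymbol\pi-(\mathbf I-\mathbf P)\mathbf M$ is diagonal. Since $\boldsymbol\pi\mathbf D=\boldsymbol\pi$ and $\boldsymbol\pi$ is positive, $\mathbf D=\mathbf I$. That is,

$$(\mathbf I-\mathbf P)\mathbf M=\mathbf 1\boldsymbol\pi-\mathbf I. \tag{4}$$

Let matrices act on row vectors, and let $S:=\{\boldsymbol u:\boldsymbol u\mathbf 1=0\}$. This space is invariant under $\mathbf P$ and complementary to the line through $\boldsymbol\pi$, so $\mathbf P$ has eigenvalues $\lambda_2,\dots,\lambda_n$ on $S$. By (4), $\mathbf M$ acts on $S$ as $-(\mathbf I-\mathbf P)^{-1}$. By (1), $\boldsymbol\pi\mathbf M\mathbf 1=\mathcal K$, so $\boldsymbol\pi\mathbf M\in\mathcal K\boldsymbol\pi+S$.

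The diagonal of $\mathbf M$ is zero. Computing its trace in a basis made of $\boldsymbol\pi$ and a basis of $S$, we obtain

$$0=\mathrm{tr}(\mathbf M)=\mathcal K-\sum_{i=2}^n\frac1{1-\lambda_i}. \qquad\square$$

We now state the main result. The second half of its proof is the textbook argument for Hoeffding's inequality [5], [2, Lemma 2.2]. We apply it without centering, so that the bias enters as the linear term of a Taylor expansion.

**Theorem 2.** *Consider an ergodic chain on $n\ge2$ nodes. Let $\epsilon>0$ and $\delta\in(0,1)$, and let $l,r\ge1$ be integers with*

$$\frac{n\lambda_*^{\,l+1}}{1-\lambda_*}\le\frac\epsilon2
\qquad\text{and}\qquad
r\ge\frac{2n^2l^2}{\epsilon^2}\log\frac2\delta . \tag{5}$$

*Then $\mathbb P\{|\hat{\mathcal K}_l(r)-\mathcal K|>\epsilon\}\le\delta$.*

For $\lambda_*>0$, the first condition in (5) is equivalent to

$$l\ge\frac{\log\big(\epsilon(1-\lambda_*)/(2n)\big)}{\log\lambda_*}-1,$$

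which is the condition on $l$ in [9]. The second follows from their condition $r\ge(2n^2l^2/\epsilon^2)\log(2l/\delta)$. Thus Theorem 2 contains [9, Theorem 2] at full strength.

*Proof.* By (2), $\hat{\mathcal K}_l(r)-\mathcal K$ is the average of independent copies $Y_1,\dots,Y_r$ of

$$Y:=\sum_{k=0}^l\Big(n\,\mathbb 1\{X_k=X_0\}-1\Big)-\mathcal K .$$

The term $k=0$ is constant, so $Y$ takes finitely many values in an interval of length $nl$. Since $X_0$ is uniform, $n\,\mathbb P\{X_k=X_0\}=\mathrm{tr}(\mathbf P^k)=1+\sum_{i\ge2}\lambda_i^k$. Theorem 1 and (5) therefore give

$$\big|\mathbb E[Y]\big|
=\left|\sum_{i=2}^n\Big(\sum_{k=0}^l\lambda_i^k-\frac1{1-\lambda_i}\Big)\right|
=\left|\sum_{i=2}^n\frac{\lambda_i^{\,l+1}}{1-\lambda_i}\right|
\le\frac{n\lambda_*^{\,l+1}}{1-\lambda_*}\le\frac\epsilon2 . \tag{6}$$

Let $\psi(s):=\log\mathbb E[e^{sY}]$. Then $\psi(0)=0$ and $\psi'(0)=\mathbb E[Y]$, and $\psi''(s)$ is the variance of $Y$ after its probabilities are reweighted in proportion to $e^{sY}$. A variance is at most the mean squared distance to the midpoint of the range, so $\psi''\le(nl/2)^2$ everywhere. By Taylor's theorem, for $s>0$,

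$$\psi(\pm s)\le \frac{s\epsilon}2+\frac{s^2n^2l^2}8 .$$

Take $s=2\epsilon/(nl)^2$. Markov's inequality for $e^{\pm s\sum_jY_j}$ yields

$$\mathbb P\Big\{\Big|\sum_{j=1}^rY_j\Big|>r\epsilon\Big\}
\le e^{-rs\epsilon}\big(e^{r\psi(s)}+e^{r\psi(-s)}\big)
\le2\exp\Big(-\frac{r\epsilon^2}{2n^2l^2}\Big)\le\delta . \qquad\square$$

### 4.2 The Implemented Algorithm

Algorithms 1 and 2 of [9] do not draw their starting nodes at random. They run $\alpha$ independent walks of length $l$ from every node, so that $r=\alpha n$. They count the total number $C$ of returns at times $1,\dots,l$ and output $C/\alpha+n-1-l$, which is (2) evaluated on these walks. The theorem of [9] is stated for uniform starts, but the proof above applies equally to this version.

**Theorem 3.** *Under the assumptions of Theorem 2, suppose that $r=\alpha n$ for an integer $\alpha$, and that exactly $\alpha$ of the independent walks start from each node. Then $\mathbb P\{|\hat{\mathcal K}_l(r)-\mathcal K|>\epsilon\}\le\delta$.*

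*Proof.* Define $Y_j$ from the $j$-th walk as before, and put $\psi(s):=\frac1r\sum_j\log\mathbb E[e^{sY_j}]$. Independence again gives $\mathbb E[e^{s\sum_jY_j}]=e^{r\psi(s)}$. We have $\psi(0)=0$, and $\psi''$ is an average of variances that are each at most $(nl/2)^2$. Finally,

$$\psi'(0)=\frac1n\sum_{i=1}^n\sum_{k=0}^l\big(n(\mathbf P^k)_{ii}-1\big)-\mathcal K
=\sum_{k=0}^l\big(\mathrm{tr}(\mathbf P^k)-1\big)-\mathcal K ,$$

which is the quantity bounded in (6). The last two displays in the proof of Theorem 2 now apply unchanged. $\square$

## 5 DISCUSSION

To compare the proofs on equal terms, grant the two results that [9] quotes, namely Theorem 1 and inequality (3). Our proof then reduces to the definition of $Y$, the computation (6), and the line

$$\mathbb P\{|\bar Y|>\epsilon\}\le\mathbb P\{|\bar Y-\mathbb E[Y]|>\epsilon/2\}\le2e^{-r\epsilon^2/(2n^2l^2)},$$

where $\bar Y=\hat{\mathcal K}_l(r)-\mathcal K$. The rest of Section 4.1 serves only to remove those two citations. Table 1 lists what each route needs.

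**Table 1: Ingredients of the three proofs**

| | Proof in [9] | Assembled from [14] | This paper |
|---|---|---|---|
| Link to hitting times | quoted eigentime identity | fundamental matrix and quoted hitting-time formula | first-step equations and a zero trace |
| Bias | infinite series and its tail | infinite matrix series and its tail | finite geometric sum |
| Sampling error | (3) for each of $l$ traces, then a union bound | (3) for return counts | one Taylor expansion, or (3) once |

Relative to [9], the main saving is that the individual traces are never controlled separately. Relative to the proof assembled from [14], the saving lies in the first two rows, since the concentration step rests on the same mechanism.

The two remaining parts of the proof correspond to things that the theorem itself asserts. Letting $r\to\infty$, and then $l\to\infty$ and $\epsilon\to0$, in Theorem 2 recovers the eigentime identity. The factor $\log(1/\delta)$ requires a failure probability that decays exponentially in $r$, which Chebyshev's inequality alone does not give.

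As in [9], choosing $l$ requires an upper bound on $\lambda_*$ that is less than $1$. We do not claim that the factor $n^2l^2/\epsilon^2$ is optimal. Our theorems concern walks of a fixed length and do not cover the dynamic stopping rule of [9, Section 6].

## 6 CONCLUSION

We have given a short, self-contained proof of the $(\epsilon,\delta)$-guarantee of Li, Huang and Lee, based on the mean and the range of the error of one walk. For every finite ergodic chain and their choice of walk length, it shows that $r\ge2n^2l^2\epsilon^{-2}\log(2/\delta)$ independent walks suffice. The walks may start uniformly at random or be spread evenly over the nodes.
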